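# Local Minima of QPBOI via a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The QPBOI method tries to improve a labeling of a binary pairwise MRF by fixing some nodes and applying roof duality to the rest. A labeling is *stable* if no such step, using the strongly persistent solution, changes it. Rother, Kolmogorov, Lempitsky and Szummer proved that stability is equivalent to global optimality in two cases: when the energy has no frustrated cycles, and when its pairwise terms act as hard constraints satisfied by the labeling.

We give a simpler proof of their theorem. One identity for the relaxed energy shows that a labeling is stable exactly when it minimizes a second energy, obtained by expanding the first around that labeling and doubling the positive quadratic coefficients. Both cases then follow by inspecting signs. No persistency or tightness theorem is needed. The same criterion shows that testing stability is co-NP complete under many-one reductions, where the earlier result used Turing reductions.

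## 1. Introduction

Roof duality [3] is a standard tool for minimizing non-submodular energies of Markov random fields (MRFs). Its maxflow implementation [1], known as QPBO, may leave many nodes unlabeled. Rother *et al.* [8] turned it into a local search method, QPBOI, which fixes a subset of nodes to their current labels and accepts the labels that QPBO finds for the others. This paper concerns the labelings at which that search gets stuck.

**Binary MRFs** Let $(\mathcal V,\mathcal E)$ be an undirected graph. We consider real-valued energies

$$E(\mathbf x)=\theta_{\rm const}+\sum_{p\in\mathcal V}\theta_p(x_p)+\sum_{(p,q)\in\mathcal E}\theta_{pq}(x_p,x_q),\qquad \mathbf x\in\{0,1\}^{\mathcal V}. \tag{1}$$

Write $\delta_{pq}=\theta_{pq}(0,0)+\theta_{pq}(1,1)-\theta_{pq}(0,1)-\theta_{pq}(1,0)$. An edge is *submodular* if $\delta_{pq}\le0$. A *frustrated cycle* is a cycle with an odd number of non-submodular edges.

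**Our contributions** We reprove in full the main theorem on local minima of QPBOI [8, Theorem 4], stated below as theorem 2. The proof uses only the definition of the QPBO output. In each direction we compare that output with one explicit competitor, and the result is an exact criterion for stability, valid for every energy (1). After this step QPBO plays no further part. The criterion also gives a direct reduction that strengthens the hardness result [8, Theorem 5].

**Related work** The only earlier proof of theorem 2 that we know is in [8, Appendix C]. It relies on three results about QPBO: strong autarky, invariance under flipping, and completeness of the labeling in the absence of frustrated cycles. It first treats a unique global minimum by splitting the flow network in two. It then handles ties by passing to a restricted energy, and finally reduces hard constraints to the first case by an induction over paths. Our proof needs neither these three results nor these three steps.

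We do reuse several elementary ideas. From [8] we take the observation that, under hard constraints, all pairwise terms vanish at both the current labeling and any better one. Like [8], we use Harary's two-colouring of a graph without frustrated cycles [4], whose short proof we include. Splitting a move along two colour classes is the familiar splitting into upward and downward moves for submodular functions (see [2]).

Persistency goes back to Nemhauser and Trotter [7] and to Hammer *et al.* [3]. Later treatments derive it from bisubmodularity [6] or from improving mappings [9], and the "if" half of our criterion is an exchange argument in the same spirit. We are not aware of an earlier statement of the criterion itself.

## 2. Roof Duality

### 2.1. The relaxed energy

The roof duality relaxation gives each node $p$ a probability $y_p$ of taking label 1. Each edge chooses, separately from the other edges, a joint distribution of its two labels with these marginals. Every term of (1) is replaced by its expectation. Let $L(\mathbf y)$ be the smallest total that the edges can achieve.

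A *partial labeling* is a vector $\mathbf y\in\{0,\frac12,1\}^{\mathcal V}$. Node $p$ is *labeled* if $y_p\ne\frac12$.

### 2.2. The output of QPBO

As in [8], $\mathrm{QPBO}(E)$ denotes the *strongly persistent* solution: the partial labeling that minimizes $L$ and, subject to this, has the fewest labeled nodes. In [8] it is called $\mathbf x^{\min}$ and is described through minimum cuts. Appendix D recalls the standard translation between the two descriptions.

**Fixing nodes** For a complete labeling $\mathbf x$ and $\mathcal S\subseteq\mathcal V$, the energy $E[\mathcal S\leftarrow\mathbf x]$ charges each $p\in\mathcal S$ a sufficiently large penalty $C_p$ for disagreeing with $x_p$. This adds $\sum_{p\in\mathcal S}C_p|y_p-x_p|$ to $L$. There are finitely many partial labelings, so the effect is to restrict the minimization to those that equal $\mathbf x$ on $\mathcal S$.

## 3. Local Minima of QPBOI

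**Definition 1** ([8]). *A complete labeling $\mathbf x$ is* stable *if, for every $\mathcal S\subseteq\mathcal V$, the partial labeling $\mathrm{QPBO}(E[\mathcal S\leftarrow\mathbf x])$ agrees with $\mathbf x$ at all of its labeled nodes.*

Our goal is the following result.

**Theorem 2** ([8, Theorem 4]). *Assume that (a) or (b) holds:*

*(a) $E$ has no frustrated cycle.*

*(b) For some $C>0$, every pairwise term takes values in $\{0,C\}$, every unary term is non-negative, $\theta_{\rm const}=0$, and $E(\mathbf x)<C$.*

*Then $\mathbf x$ is stable if and only if it minimizes $E$.*

### 3.1. A criterion for stability

Fix $\mathbf x$, and let $\mathbf x^A$ be obtained from it by changing the labels in $A\subseteq\mathcal V$. The energy is a quadratic polynomial in the indicator variables of $A$, so

$$f(A):=E(\mathbf x^A)-E(\mathbf x)=\sum_{p\in A}a_p+\sum_{(p,q)\in\mathcal E:\;p,q\in A}b_{pq} \tag{2}$$

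for some numbers $a_p$, where, with $\bar x_p=1-x_p$,

$$\begin{aligned}b_{pq}&=\theta_{pq}(x_p,x_q)+\theta_{pq}(\bar x_p,\bar x_q)-\theta_{pq}(x_p,\bar x_q)-\theta_{pq}(\bar x_p,x_q)\\&=(-1)^{x_p+x_q}\,\delta_{pq}.\end{aligned} \tag{3}$$

Let $h(A)\ge 0$ be the sum of the positive coefficients $b_{pq}$ over the edges inside $A$. Thus $f+h$ is the polynomial (2) with its positive quadratic coefficients doubled.

By definition, $\mathbf x$ is a global minimum if and only if $f\ge0$. Stability has an equally short description.

**Proposition 3.** *For any energy (1), labeling $\mathbf x$ is stable if and only if $f(A)+h(A)\ge0$ for all $A\subseteq\mathcal V$.*

We prove the proposition in Appendix A and deduce theorem 2 in Appendix B.

### 3.2. General energies

The term $h$ explains how a stable labeling can fail to be optimal. Consider this triangle, adapted from an example in [8]:

$$E(x_1,x_2,x_3)=3|x_1-x_2|+3|x_2-x_3|+2x_1x_3+(1-x_1)(1-x_3).$$

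At $\mathbf x=(1,1,1)$ the only set with $f(A)<0$ is $A=\mathcal V$. Since $f(\mathcal V)=-1$ and $h(\mathcal V)=3$, the labeling is stable but not optimal.

Although explicit, the criterion is hard to test (see Appendix C).

**Theorem 4.** *For energies (1) with integer costs, deciding whether a given labeling is stable is co-NP complete under polynomial-time many-one reductions.*

## 4. Conclusions and Future Work

Stability under QPBOI is global optimality for an explicitly modified energy, and both theorems of [8] follow quickly from this fact. It also gives a guarantee for arbitrary energies (1): every stable labeling satisfies $E(\mathbf x)-\min E\le h(\mathcal V)$. It would be interesting to find a similar criterion for the higher-order relaxations of [6].

## Appendix A: proof of proposition 3

For a partial labeling $\mathbf y$ put $z_p=|y_p-x_p|$. We encode $\mathbf y$ by the nested sets

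$$A=\{p\mid z_p\ge\tfrac12\}\ \supseteq\ B=\{p\mid z_p=1\}.$$

The unlabeled nodes form $A-B$, and the nodes labeled differently from $\mathbf x$ form $B$. Fixing the nodes outside a set $D$ means requiring $A\subseteq D$. So $\mathbf x$ is stable if and only if the output has $B=\varnothing$ for every $D$.

Let us compute $R(A,B):=2\,(L(\mathbf y)-E(\mathbf x))$ from (2). Node $p$ contributes $2a_pz_p$. Edge $(p,q)$ contributes $2b_{pq}$ times the probability that both of its labels differ from $\mathbf x$. This probability ranges from $\max(0,z_p+z_q-1)$ to $\min(z_p,z_q)$. Taking the cheaper extreme gives the following contributions:

| $z_p,z_q$ | at least one is $0$ | both $\frac12$ | $\frac12$ and $1$ | both $1$ |
|---|:-:|:-:|:-:|:-:|
| $b_{pq}\le0$ | $0$ | $b_{pq}$ | $b_{pq}$ | $2b_{pq}$ |
| $b_{pq}>0$ | $0$ | $0$ | $b_{pq}$ | $2b_{pq}$ |

Summing, we obtain the identity

$$R(A,B)=(f-h)(A)+(f+h)(B)+c(A,B), \tag{4}$$

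where $c(A,B)\ge0$ is the sum of the positive $b_{pq}$ over the edges between $B$ and $A-B$. Note that $c(A,\varnothing)=c(A,A)=0$.

**If** Suppose that $f+h\ge0$, and let $(A,B)$ be the output for some $D$. The pair $(A,\varnothing)$ is also allowed, and $R(A,\varnothing)\le R(A,B)$ by (4). If $B$ were nonempty, $(A,\varnothing)$ would be a minimizer with fewer labeled nodes. Hence $B=\varnothing$.

**Only if** Suppose that $\mathbf x$ is stable. Let $D$ minimize $f+h$, and fix the nodes outside $D$. The output is $(A,\varnothing)$ for some $A\subseteq D$. The pair $(D,D)$ is also allowed, so $R(D,D)\ge R(A,\varnothing)$. By (4), this says

$$\begin{aligned}(f+h)(D)&\ge(f-h)(A)-(f-h)(D)\\&=\big[(f+h)(A)-(f+h)(D)\big]+2\big[h(D)-h(A)\big].\end{aligned}$$

The first bracket is non-negative by the choice of $D$, and the second because $A\subseteq D$. Thus the minimum of $f+h$ is non-negative. □

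## Appendix B: proof of theorem 2

If $\mathbf x$ is a global minimum then $f+h\ge f\ge0$, so $\mathbf x$ is stable. Conversely, let $\mathbf x$ be stable. Proposition 3 gives

$$f(A)\ge0\quad\text{whenever all edges inside $A$ have } b_{pq}\le0. \tag{5}$$

We must show that $f(A)\ge0$ for every $A$.

**Case (a)** There is a colouring $\mathbf w\in\{0,1\}^{\mathcal V}$ that changes value exactly across the non-submodular edges [4]. Indeed, impose this rule along a spanning forest. Any other edge closes a cycle with an even number of non-submodular edges, so it obeys the rule too.

Let $W=\{p\mid x_p=w_p\}$. By (3),

$$b_{pq}=-(-1)^{(x_p+w_p)+(x_q+w_q)}\,|\delta_{pq}|.$$

So $b_{pq}\ge0$ on edges between $W$ and its complement, and $b_{pq}\le0$ on all other edges. Using (2) and then (5),

$$f(A)\ge f(A\cap W)+f(A-W)\ge0.$$

**Case (b)** Suppose that $f(A)<0$. Then $\mathbf x$ and $\mathbf x^A$ both cost less than $C$, so every pairwise term vanishes at both. For an edge inside $A$, the first two terms of (3) are therefore zero, and $b_{pq}\le0$. This contradicts (5). □

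## Appendix C: proof of theorem 4

By proposition 3, a set $A$ with $(f+h)(A)<0$ certifies instability, so the problem is in co-NP.

It is NP-complete to decide whether a graph $H$ has an independent set of more than $k$ nodes [5]. Given $H$ and $k$, add a node $r$ and take

$$E(\mathbf y)=k\,y_r-\sum_{p\in V(H)}y_ry_p+\sum_{(p,q)\text{ edge of }H}y_py_q,\qquad \mathbf x=\mathbf 0.$$

If $U\subseteq V(H)$ spans $e(U)$ edges, then

$$(f+h)(U)=2e(U)\ge0,\qquad (f+h)(U\cup\{r\})=k-|U|+2e(U).$$

So $\mathbf x$ is unstable if and only if $|U|-2e(U)>k$ for some $U$. An independent set of more than $k$ nodes satisfies this inequality. Conversely, if $U$ satisfies it, deleting one end of each edge inside $U$ leaves an independent set of at least $|U|-e(U)>k$ nodes. □

## Appendix D: minimum cuts and the relaxed energy

For completeness we check that Section 2.2 describes the same output as the network formulation in [8]. That network has two nodes $p,\bar p$ for each $p\in\mathcal V$. Encode an $s$-$t$ cut $(S,T)$ by the indicators $u_p=[p\in T]$ and $v_p=[\bar p\in S]$. Its partial labeling is $\mathbf y=(\mathbf u+\mathbf v)/2$. By construction (see [1] or [6, eq. (12)]), the cost of the cut is, up to a positive factor and an additive constant, the sum $K(\mathbf u,\mathbf v)$ of $\theta_{\rm const}$ and the terms

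$$\begin{array}{ll}\frac12[\theta_p(u_p)+\theta_p(v_p)]&\text{for nodes},\\[2pt]\frac12[\theta_{pq}(u_p,u_q)+\theta_{pq}(v_p,v_q)]&\text{for submodular edges},\\[2pt]\frac12[\theta_{pq}(u_p,v_q)+\theta_{pq}(v_p,u_q)]&\text{for the other edges}.\end{array}$$

Each term is an expectation with the marginals given by $\mathbf y$, so $K(\mathbf u,\mathbf v)\ge L(\mathbf y)$.

Every partial labeling has an encoding with $\mathbf u\ge\mathbf v$. For that encoding, the probability of the label pair $(1,1)$ is $\min(y_p,y_q)$ on submodular edges and $\max(0,y_p+y_q-1)$ on the others. With the marginals fixed, this probability has coefficient $\delta_{pq}$ in the expected cost, so these choices are optimal and $K(\mathbf u,\mathbf v)=L(\mathbf y)$.

The partial labelings given by minimum cuts are therefore exactly those that minimize $L$. The labeling $\mathbf x^{\min}$ of [8] is defined as the one among them with the smallest set of labeled nodes, as in Section 2.2.

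## References

[1] E. Boros, P. L. Hammer, and X. Sun. Network flows and minimization of quadratic pseudo-Boolean functions. Technical Report RRR 17-1991, RUTCOR, 1991.

[2] S. Fujishige. *Submodular Functions and Optimization*. Second edition, Elsevier, 2005.

[3] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Mathematical Programming*, 28:121–155, 1984.

[4] F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2:143–146, 1953.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[6] V. Kolmogorov. Generalized roof duality and bisubmodular functions. arXiv:1005.2305, 2010.

[7] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

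[8] C. Rother, V. Kolmogorov, V. Lempitsky, and M. Szummer. Optimizing binary MRFs via extended roof duality. Technical Report MSR-TR-2007-46, Microsoft Research, 2007. Shorter version in *CVPR*, 2007. Theorem and appendix numbers refer to the report.

[9] A. Shekhovtsov. Maximum persistency in energy minimization. arXiv:1404.3653, 2014.
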